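\documentclass[11pt,leqno]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\def\R{{\mathbb R}}
\def\eps{\varepsilon}
\def\cB{{\mathcal B}}
\def\cK{{\mathcal K}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Asymmetric Cross-Price Effects as an Obstruction to Optimal Multi-Dimensional Stochastic Harvesting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the harvesting of $n\geq2$ competing populations with nondegenerate multiplicative noise, logistic-type crowding, and smooth bounded prices which decrease with the densities. Suppose that the cross-price effects of two populations differ throughout a sufficiently large box. We prove that any optimal strategy started in the box must harvest some population at arbitrarily low densities. If, in addition, each cross-price asymmetry has a fixed sign (possibly zero) and rare populations satisfy a viability condition, then \emph{no} initial state in the box admits an optimal strategy. Chattering can then not be confined to the initial instant, and no continuous reflection is optimal.

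In particular, for non-interacting logistic populations, an arbitrarily small smooth change of the prices can turn a problem solved by reflection into one which has no optimal strategy from any positive initial state.
\end{abstract}

\section{Introduction}

A manager of several renewable resources has to decide when to harvest, how much to take, and in which order. The order matters as soon as the unit prices $\pi_i$ depend on the stocks $x_j$. Harvesting population $j$ raises the price of population $i$ at the rate $-\partial\pi_i/\partial x_j$, and harvesting $i$ raises the price of $j$ at the rate $-\partial\pi_j/\partial x_i$. Unless these \emph{cross-price effects} agree, one order pays better than the other. There is little reason for them to agree. They differ, for instance, when two prices respond to the total biomass with different sensitivities. Our objective is to find out what this asymmetry does to the optimal policy.

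For one population sold at a constant price, it is typically optimal to reflect the stock at a threshold (\cite{AS,LO1}). For interacting populations, the verification theorems in \cite{LO2,HTPY} point to reflection at the boundary of a nonintervention region, and suggest that only one population is harvested at a time. When prices decrease with the density, a large harvest is better taken in many small pieces, and the value may be attained only by a limiting \emph{chattering policy}. This was found in \cite{A} for one population and taken up by Alvarez, Lungu and \O{}ksendal \cite{ALO} for several. In the examples of \cite{ALO}, chattering occurs only at the initial instant. Either the stock is liquidated, or it is brought down to a threshold and reflected there. The question remains whether this description survives when the price of one population depends on the others.

General results on multi-dimensional singular control support the reflection picture in convex problems (\cite{SS,K,DF}). Under concavity and constant gradient constraints, $C^2$ regularity has recently been proved even at corners of the nonintervention region (\cite{CQ}). On the other hand, boundaries at which the optimal control jumps occur in some explicitly solvable models with one source of noise (\cite{KOWZ,DFM}). It is also known that the reward of a multi-dimensional jump depends on the path along which it is made (\cite{DH}).

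In this paper we show that the answer is negative for a large class of models, in every dimension $n\geq2$. In Section 2 we consider competitive systems with crowding and nondegenerate noise, in which two cross-price effects differ throughout a large box. We prove that no strategy which starts in the box and spares rare populations is optimal. Under a further sign condition and a viability condition, no strategy started in the box is optimal (Theorem \ref{main}). The main tool is a strong form of the one-at-a-time principle (Theorem \ref{sep}). In Section 3 we apply the result to logistic and weakly competitive Lotka--Volterra systems, where an arbitrarily small asymmetry suffices (Theorem \ref{LV}). Section 4 discusses other formulations of the problem.

The idea is the following. Let $u_i$ measure the excess of the marginal value of population $i$ over its price. Where population $i$ is harvested continuously, both $u_i$ and $\nabla u_i$ should vanish. But $\partial_ju_i-\partial_iu_j$ is the cross-price asymmetry, so the harvesting boundaries of $i$ and $j$ cannot meet. Crowding, however, forces them to meet. The obstruction is related to Goh's condition in deterministic control \cite{G}. The difficulty is that neither concavity, nor $C^2$ regularity, nor regularity of the boundaries is available. Moreover, the process never visits the meeting points, so a necessary condition along its paths is not enough.

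\section{The main result}

Let $n\geq2$ and $U=(0,\infty)^n$. The harvested populations satisfy
\begin{equation}\label{sde}
dX_i(t)=X_i(t)r_i(X(t))\,dt+X_i(t)(\sigma\,dB(t))_i-d\gamma_i(t),\qquad X(0^-)=x,
\end{equation}
where $B$ is an $n$-dimensional Brownian motion and $\sigma$ is a constant invertible matrix. A \emph{harvesting strategy} is an adapted, right-continuous, componentwise nondecreasing process $\gamma$ with $\gamma(0^-)=0$, for which \eqref{sde} has a solution in $\bar U$. A population which reaches $0$ stays there, and the others can still be harvested. The filtered probability space may be chosen with the strategy. We will see that strategies adapted to $B$ give the same value. For a discount rate $\rho>0$ put
\begin{equation}
J^{(\gamma)}(x)=E\Big[\int_{[0,\infty)}e^{-\rho t}\pi(X(t^-))\cdot d\gamma(t)\Big],\qquad
\Phi(x)=\sup_\gamma J^{(\gamma)}(x).
\end{equation}
A strategy is \emph{optimal} if it attains the supremum.

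We identify $x\in U$ with $y=(\log x_1,\dots,\log x_n)\in\R^n$, and write
\[
\partial_j=\frac{\partial}{\partial y_j}=x_j\frac{\partial}{\partial x_j},\qquad
\nabla=(\partial_1,\dots,\partial_n),\qquad a=\sigma\sigma^T,\qquad
\Delta_a=\sum_{i,j}a_{ij}\partial_i\partial_j .
\]
The generator of the unharvested system is $L=\frac12\Delta_a+\beta\cdot\nabla$, where $\beta_i=r_i-\frac12a_{ii}$. Let $p_i=x_i\pi_i$ be the market value of stock $i$.

We assume throughout that $r_i$ and $\pi_i$ are smooth functions of $x\in\bar U$, and that for some $K\geq1$ and all $i,j,k$:
\begin{itemize}
\item[(A1)] $\partial r_i/\partial x_j\leq0$, \ $r_i\leq K-x_i/K$, \ and \ $|r_i|+|\partial_jr_i|+|\partial_j\partial_kr_i|\leq K(1+|x|)$.
\item[(A2)] $\partial\pi_i/\partial x_j\leq0$, \ $\partial\pi_i/\partial x_i<0$, \ $1/K\leq\pi_i\leq K$, \ and \ $|\partial_j\pi_i|+|\partial_j\partial_k\pi_i|\leq K$.
\item[(A3)] $Lp_i\leq x_i(K+r_i/K)$.
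\end{itemize}
Condition (A3) says that crowding erodes the market value of a stock as well as its size. After increasing $K$, it follows from (A1) and (A2) whenever $L\pi_i$ is bounded above. A constant is called \emph{structural} if it depends only on $n,K,\rho,\sigma$.

The \emph{cross-price asymmetry} is
\begin{equation}
\omega_{ij}=\partial_ip_j-\partial_jp_i=x_ix_j\Big(\frac{\partial\pi_j}{\partial x_i}-\frac{\partial\pi_i}{\partial x_j}\Big).
\end{equation}
The net return on keeping one unit of population $i$ alive is
\begin{equation}
g_i=\frac{(L-\rho)p_i}{x_i}=(r_i-\rho)\pi_i+L\pi_i+\sum_ja_{ij}\partial_j\pi_i ,
\end{equation}
which is continuous on $\bar U$.

\begin{theorem}\label{main}
Assume {\rm(A1)--(A3)}. There are structural constants $N^*$ and $C_0$ with the following properties. Let $N\geq N^*$ and $Q=(0,N)^n$, and suppose that at least one of the functions $\omega_{ij}$ has no zero in $Q$.

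\smallskip\noindent
{\bf a)} If $x\in Q$, then no optimal strategy satisfies, for some $\delta>0$,
\begin{equation}\label{spare}
\int_{[0,\infty)}1_{\{X(t^-)\in Q,\ X_i(t^-)<\delta\}}\,d\gamma_i(t)=0\quad\hbox{a.s.},\qquad i=1,\dots,n.
\end{equation}
{\bf b)} Suppose in addition that
\begin{itemize}
\item[(i)] each $\omega_{ij}$ either has no zero in $Q$ or vanishes identically in $Q$;
\item[(ii)] for each $i$,
\[
g_i(x)>C_0(1+|x|)^2\sum_{k\neq i}\Big|\frac{\partial r_k}{\partial x_i}(x)\Big|\qquad\hbox{for all $x\in\bar Q$ with $x_i=0$}.
\]
\end{itemize}
Then there is no optimal strategy for any initial state $x\in Q$.
\end{theorem}

\paragraph{Remark}
Condition (i) is automatic for $n=2$. The viability condition (ii) says that the return on a rare population outweighs the harm it does to its competitors. It holds if each $r_i(0)>\rho$, the competition is weak and the prices vary slowly. Part a) needs no such smallness.
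\bigskip

The proof takes up the rest of this section. We begin with the regularity of $\Phi$. The change of measure below is of the type used by Bismut \cite{B}. The passage from semiconvexity to $C^{1,1}$ is classical.

\begin{lemma}\label{reg}
We have $\Phi\in C^{1,1}_{\rm loc}(U)$ and, with structural constants $C$ and $C_0$,
\begin{equation}\label{bounds}
x_i/K\leq\Phi\leq C(1+|x|),\qquad p_i\leq\partial_i\Phi\leq C_0(1+|x|)^2,\qquad (L-\rho)\Phi\leq0\ \hbox{ a.e.}
\end{equation}
An optimal strategy has no jumps, not even at $t=0$, and it makes
\begin{equation}\label{mart}
M(t)=e^{-\rho t}\Phi(X(t))+\int_0^te^{-\rho s}\pi(X(s))\cdot d\gamma(s)
\end{equation}
a martingale.
\end{lemma}

\begin{proof}
For every strategy, (A1) gives
\begin{equation}\label{gbm}
X_i(t)\leq x_i\exp\big(Kt+(\sigma B(t))_i\big).
\end{equation}
Since $Lx_i^2\leq C-x_i^2$, we also have $\sup_tE X_i(t)^2\leq C(1+x_i^2)$. Let $\mathcal R$ be the total discounted revenue. Apply It\^o's formula to $e^{-\rho t}X_i(t)$ and use $x_ir_i\leq C$ and $\pi_i\leq K$. This gives $\|\mathcal R\|_{L^2}\leq C(1+|x|)$.

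Let $\varphi_k$ be the value of the problem in which harvesting is allowed only at multiples of $2^{-k}$. Let $\varphi$ be the increasing limit of the $\varphi_k$. By discrete-time dynamic programming \cite{BS}, strategies adapted to $B$ suffice for $\varphi_k$, and
\begin{equation}\label{dp}
\varphi_k(x)=\sup_{0\leq z\leq x}\{\pi(x)\cdot(x-z)+P_{2^{-k}}\varphi_k(z)\},
\end{equation}
where $P_t$ is the discounted semigroup of the unharvested system.

\emph{Semiconvexity.} Given a strategy and $h\in\R^n$ with $|h|\leq1$, put
\[
X^h_i(t)=e^{h_i(1-t)^+}X_i(t),\qquad d\gamma^h_i(t)=e^{h_i(1-t)^+}d\gamma_i(t),
\]
\[
\vartheta^h(t)=\sigma^{-1}\big(r(X^h(t))-r(X(t))+h\big)1_{\{t<1\}}.
\]
Then $(X^h,\gamma^h)$ solves \eqref{sde} with $B^h=B-\int\vartheta^hdt$ in place of $B$, starting from $y+h$. Let $Z^h$ be the stochastic exponential of $\int\vartheta^h\cdot dB$ at time $1$. It has mean one. Indeed, stop when $|X|$ reaches $m$. Under the corresponding tilted measure, \eqref{gbm} for $(X^h,B^h)$ shows that the probability of stopping before time $1$ tends to $0$ as $m\to\infty$. Hence $\gamma^h$ is a strategy under $Z^hdP$. Denote its revenue by $\mathcal R^h$.

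By (A2) and the Cauchy--Schwarz inequality, $(\mathcal R^h\mathcal R^{-h})^{1/2}\geq e^{-C|h|^2}\mathcal R$. By (A1),
\[
|\vartheta^h|\leq C|h|(1+|X|),\qquad|\vartheta^h+\vartheta^{-h}|\leq C|h|^2(1+|X|),
\]
so $\|\log(Z^hZ^{-h})\|_{L^2}\leq C|h|^2(1+|x|)^2$. Therefore
\begin{align*}
E[Z^h\mathcal R^h+Z^{-h}\mathcal R^{-h}]
&\geq2e^{-C|h|^2}E\big[\mathcal R\,\big(1+\tfrac12\log(Z^hZ^{-h})\big)\big]\\
&\geq2E\mathcal R-C(1+|x|)^3|h|^2 .
\end{align*}
The construction preserves the harvesting times, so
\begin{equation}\label{semi}
\varphi(y+h)+\varphi(y-h)-2\varphi(y)\geq-C(1+|x|)^3|h|^2 .
\end{equation}
As $\varphi$ is locally bounded, it is locally semiconvex. By \eqref{dp}, $\varphi\geq P_t\varphi$ for dyadic $t$, and hence $(L-\rho)\varphi\leq0$ in the sense of distributions. Thus the Hessian of $\varphi$ is locally bounded below and $\Delta_a\varphi$ is locally bounded above. It follows that $\varphi\in C^{1,1}_{\rm loc}(U)$. Semiconvexity, used with a step of length $(1+|x|)^{-1}$, also gives $\partial_i\varphi\leq C_0(1+|x|)^2$. The same arguments apply on each relatively open face of $\bar U$.

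\emph{Identification.} By \eqref{dp}, $\varphi(x)\geq\pi(x)\cdot(x-z)+P_t\varphi(z)$ for dyadic $t$. Letting $t\to0$ we get
\begin{equation}\label{loss}
\ell(x,z):=\varphi(x)-\varphi(z)-\pi(x)\cdot(x-z)\geq0,\qquad0\leq z\leq x .
\end{equation}
Thus $\partial_i\varphi\geq p_i$ and $\varphi\geq x_i/K$. Applying \eqref{loss} to the two halves of the segment from $x$ to $z$, we see from (A2) that $\ell(x,z)>0$ if $z\neq x$.

Now take any strategy. It\^o's formula for mollifications of $\varphi$ shows that
\[
e^{-\rho t}\varphi(X(t))+\int_{[0,t]}e^{-\rho s}\pi(X(s^-))\cdot d\gamma(s)+\sum_{s\leq t}e^{-\rho s}\ell(X(s^-),X(s))
\]
is a nonnegative supermartingale, with value $\varphi(x)$ at $0^-$, up to the exit of $X$ from any compact subset of a face. The function $\varphi$ is nondecreasing and continuous on each face, hence lower semicontinuous on $\bar U$. By Fatou's lemma, the supermartingale property therefore persists through the at most $n$ passages to smaller faces. So $J^{(\gamma)}\leq\varphi$, and $\Phi=\varphi$. If $\gamma$ is optimal, then the last sum vanishes and the supermartingale has constant mean.
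\end{proof}

From now on we fix an optimal strategy with initial state in $U$. Until the first extinction time $T$, the process $Y=\log X$ is continuous and satisfies
\[
dY=\beta(Y)\,dt+\sigma\,dB-d\xi,\qquad d\xi_i=d\gamma_i/X_i .
\]
A \emph{localizing time} is a bounded stopping time $\theta$ up to which $Y$ stays in a compact set. For such a time $\xi(\theta)$ is integrable. Put
\[
u_i=\partial_i\Phi-p_i\geq0,\qquad H_i=\{u_i=0\},\qquad f=(\rho-L)\Phi\geq0,
\]
\[
G_i=(L-\rho)p_i+\partial_i\beta\cdot\nabla\Phi .
\]
Wherever $\Phi$ is $C^2$ we have
\begin{equation}\label{curl}
\partial_ju_i-\partial_iu_j=\omega_{ij}.
\end{equation}
For a compactly supported probability density $\zeta$ we write $\zeta_\eps=\eps^{-n}\zeta(\cdot/\eps)$. The next lemma is a form of the maximum principle for singular control (cf. \cite{OS}).

\begin{lemma}\label{first}
{\bf a)} We have $u_i(Y)\,d\xi_i=0$. Moreover, $E\int_0^\theta(\zeta_\eps*f)(Y)\,dt\to0$ as $\eps\to0$, for every localizing time $\theta$.

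\noindent
{\bf b)} On $[0,T)$ there are continuous local martingales $M_i$ such that
\begin{equation}\label{adj}
d\big(e^{-\rho t}u_i(Y)\big)=-e^{-\rho t}\Big(G_i(Y)\,dt+\sum_j\omega_{ij}(Y)\,d\xi_j\Big)+dM_i .
\end{equation}
\end{lemma}

\begin{proof}
{\bf a)} The function $\zeta_\eps*\Phi$ is $C^2$ and tends to $\Phi$ locally in $C^1$. Locally, $(\rho-L)(\zeta_\eps*\Phi)=\zeta_\eps*f+O(\eps)$. Comparing It\^o's formula with \eqref{mart} we get
\[
E\int_0^\theta e^{-\rho t}\Big((\zeta_\eps*f)(Y)\,dt+\sum_iu_i(Y)\,d\xi_i\Big)\longrightarrow0,
\]
and all terms are nonnegative.

{\bf b)} By mollification and \eqref{bounds}, the process
\begin{align*}
M^h(t)={}&e^{-\rho t}\Phi(Y(t)+h)+\int_0^te^{-\rho s}p(Y+h)\cdot d\xi\\
&+\int_0^te^{-\rho s}\big(\beta(Y+h)-\beta(Y)\big)\cdot\nabla\Phi(Y+h)\,ds,
\end{align*}
stopped at $\theta$, is a supermartingale for each $h\in\R^n$. For $h=0$ it is a martingale. The supermartingales $(M^{\pm\eps e_i}-M^0)/\eps$ converge in $L^1$ to plus and minus
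\[
e^{-\rho t}\partial_i\Phi(Y(t))+\int_0^te^{-\rho s}\big(\partial_ip(Y)\cdot d\xi+(\partial_i\beta\cdot\nabla\Phi)(Y)\,ds\big).
\]
So this process, stopped at $\theta$, is a martingale. Now subtract It\^o's formula for $e^{-\rho t}p_i(Y)$.
\end{proof}

Next we prove a second order smooth fit at the states which the process visits. Balls $\cB(y,\eps)$ and distances in $\R^n$ are taken in the norm $|\sigma^{-1}\cdot|$, for which $\Delta_a$ is the Laplacian.

\begin{lemma}\label{second}
{\bf a)} Let $\tau$ be a stopping time. On the event $\{\tau<T,\ Y(\tau)\in H_i\}$,
\[
\eps^{-1}\sup_{\cB(Y(\tau),\eps)}u_i\longrightarrow0\quad\hbox{in probability as $\eps\to0$}.
\]
{\bf b)} Almost surely, $Y$ never visits a point of $H_i\cap H_j$ at which $\omega_{ij}\neq0$.
\end{lemma}

\begin{proof}
Fix a localizing time $\theta$. Constants may depend on the corresponding compact set, but not on $\eps$. Let $\Phi^\eps(y)$ be the average of $\Phi$ over $\cB(y,\eps)$. Since the ball is symmetric and $\nabla\Phi$ is locally Lipschitz, averaging \eqref{bounds} gives errors of second order only:
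\[
\partial_i\Phi^\eps\geq p_i-C\eps^2,\qquad(L-\rho)\Phi^\eps\leq C\eps^2 .
\]
Put $F_\eps=(n+2)\eps^{-2}(\Phi-\Phi^\eps)$. By It\^o's formula for $\Phi^\eps$ and by \eqref{mart},
\begin{equation}\label{sub}
e^{-\rho t}F_\eps(Y(t))+C\Big(t+\sum_j\xi_j(t)\Big)\quad\hbox{is a submartingale up to $\theta$.}
\end{equation}
By Green's formula, $F_\eps=-\zeta_\eps*\frac12\Delta_a\Phi$, where $\zeta$ is a probability density which is positive in the unit ball and zero outside. Hence
\[
F_\eps=\zeta_\eps*f+F+O(\eps),\qquad F:=\beta\cdot\nabla\Phi-\rho\Phi .
\]
Note that $F$ is continuous and $f$ is locally bounded.

Let $A=\{\tau<\theta\}$. Apply \eqref{sub} on $A$ between $\tau$ and $(\tau+s)\wedge\theta$, and average over $s\in(0,s_0)$. Since $Y$ and $\xi$ are continuous, we obtain
\[
E\big[1_Ae^{-\rho\tau}(\zeta_\eps*f)(Y(\tau))\big]\leq\frac1{s_0}E\int_0^\theta(\zeta_\eps*f)(Y)\,dt+C\eps+\kappa(s_0).
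\]
Here $\kappa(s_0)$ does not depend on $\eps$ and tends to $0$ with $s_0$. It accounts for the increments of $t$, $\xi$ and $e^{-\rho t}F(Y)$, and for the event $\{\tau<\theta\leq\tau+s_0\}$. Let $\eps\to0$, using Lemma \ref{first}a), and then let $s_0\to0$. As $\theta$ is arbitrary,
\begin{equation}\label{dens}
(\zeta_\eps*f)(Y(\tau))\longrightarrow0\quad\hbox{in probability on $\{\tau<T\}$.}
\end{equation}

Now let $y\in H_i$ and $\eps_m\to0$ be such that $(\zeta_{\eps_m}*f)(y)\to0$. The functions
\[
z\mapsto\eps_m^{-2}\big(\Phi(y+\eps_mz)-\Phi(y)-\eps_m\nabla\Phi(y)\cdot z\big)
\]
are bounded in $C^{1,1}$ on the closed unit ball. Every subsequential $C^1$ limit $v$ satisfies $\frac12\Delta_av=-F(y)$ in the ball. Along such a subsequence, $\eps_m^{-1}u_i(y+\eps_mz)$ converges uniformly to $\partial_iv(z)-\nabla p_i(y)\cdot z$. This function is harmonic and nonnegative, and it vanishes at $0$. So it vanishes identically. Together with \eqref{dens} and the subsequence criterion for convergence in probability, this proves a).

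If also $y\in H_j$, we get $\partial_jp_i(y)=\partial_i\partial_jv=\partial_ip_j(y)$, that is, $\omega_{ij}(y)=0$. Taking for $\tau$ the hitting times of compact subsets of $H_i\cap H_j\cap\{\omega_{ij}\neq0\}$, we obtain b).
\end{proof}

Lemma \ref{second} has exceptional null sets and gives no rate. The following lemma converts it into a uniform estimate, with no assumption on the boundary. It is in the spirit of the removability theorems of Rad\'o type (cf. \cite{Kr}). We state it for $a=I$, to which the general case reduces by a linear change of variables.

\begin{lemma}\label{quad}
Let $D\subset\R^n$ be open, $y_0\in D$ and $d={\rm dist}(y_0,\partial D)<\infty$. Let $w\geq0$ be a locally Lipschitz function on $\R^n$ such that $w=0$ on $\partial D\cap\cB(y_0,3d)$, and $\frac12\Delta w\leq c_0$ in $D\cap\cB(y_0,3d)$ in the sense of distributions, where $c_0>0$. Suppose that
\begin{equation}\label{flat}
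\eps^{-1}\sup_{\cB(\cdot,\eps)}w\longrightarrow0\quad\hbox{in measure on $\partial D\cap\cB(y_0,3d)$},
\end{equation}
for the harmonic measure of $D\cap\cB(y_0,3d)$ with pole $y_0$. Then
\[
\min_{\bar\cB(y_0,d/2)}w\leq m\,c_0d^2,
\]
where $m$ depends only on $n$.
\end{lemma}

\begin{proof}
By scaling we may take $y_0=0$ and $d=c_0=1$. Fix $y\in\partial D$ with $|y|=1$, and suppose that $w\geq m$ on $\bar\cB(0,\frac12)$. In this proof $B$ is a Brownian motion started at $z$ under $P^z$.

\emph{A minorant.} Let $\tau_1$ be the exit time from $D_1=(D\cap\cB(0,3))\setminus\bar\cB(0,\frac12)$, and put
\[
h(z)=\sup_{\theta\leq\tau_1}E^z\big[m1_{\{|B(\theta)|=1/2\}}-\theta\big],\qquad z\in D_1,
\]
where $\theta$ runs over stopping times. By interior regularity for the obstacle problem \cite{BL}, $h\in W^{2,s}_{\rm loc}(D_1)$ for all $s<\infty$, and $\frac12\Delta h=1_{\{h>0\}}$. In particular, $\nabla h$ is harmonic where $h>0$ and zero where $h=0$. Since $w(B(t))-t$ is a supermartingale up to $\tau_1$, we have $0\leq h\leq w$. So near $y$ the function $h$ extends continuously by zero outside $D$. Stopping at the exit from the annulus $\{\frac12<|z|<1\}$ shows that, if $m=m(n)$ is large enough,
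\begin{equation}\label{hopf}
h(z)\geq1-|z|\qquad\hbox{for $\frac12<|z|<1$}.
\end{equation}
We will contradict \eqref{hopf} by showing that $\nabla h(z)\to0$ as $z\to y$ along the radius.

Let $D_2=\{z\in D\cap\cB(y,\frac14):h(z)>0\}$, with exit time $\tau$. Near $y$ we have $h\leq C\,{\rm dist}(\cdot,\partial D)$, so interior gradient estimates show that $\nabla h$ is bounded in $D_2$. Fix $z\in D_2$ with $|z|<1$. The bounded martingale $\nabla h(B(t))$ has a limit $Z$ as $t\uparrow\tau$, and $\nabla h(z)=E^zZ$.

\emph{The limit $Z$ vanishes a.s. on $\{B(\tau)\in\partial D\}$.} Otherwise the event $A=\{B(\tau)\in\partial D,\ |Z|>c\}$ has positive probability for some $c>0$. Fix $\Lambda>1$. For $\eps<h(z)$, let $\tau_\eps$ be the first time at which $h(B)=\eps$. Let $\theta_\eps$ be the first time from $\tau_\eps$ on at which $h(B)=\Lambda\eps$ or $|\nabla h(B)|\leq c$. Both times are capped at $\tau$. Since $\frac12\Delta h^2\geq|\nabla h|^2$ in $D_2$, we have $E^z[\theta_\eps-\tau_\eps]\leq\Lambda^2\eps^2/c^2$. Markov's inequality then gives
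\[
P^z\big(\tau_\eps<\tau,\ h(B(\theta_\eps))=\Lambda\eps\big)\leq\frac1\Lambda+\frac{\Lambda\eps}{c^2},\qquad
P^z\big(|B(\theta_\eps)-B(\tau_\eps)|\geq\Lambda^2\eps\big)\leq\frac n{c^2\Lambda^2}.
\]
On $A$ we have $\tau_\eps<\tau$ and $\tau_\eps\uparrow\tau$ as $\eps\downarrow0$, so eventually $|\nabla h(B)|>c$ on $[\tau_\eps,\tau)$. Choose $\Lambda$ large. For all small $\eps$, with probability at least $P^z(A)/2$, the event $A$ occurs, $\theta_\eps=\tau$, and
\[
\sup_{\cB(B(\tau),\Lambda^2\eps)}w\geq h(B(\tau_\eps))=\eps .
\]
On $A$, the time $\tau$ is also the exit time from $D\cap\cB(0,3)$. The harmonic measures of this set with poles $z$ and $0$ are equivalent. So we have contradicted \eqref{flat}.

The limit $Z$ also vanishes when $B(\tau)\in D$ and $h(B(\tau))=0$. Consequently
\begin{equation}\label{grad}
|\nabla h(z)|\leq C\,P^z\big(|B(\tau)-y|=\tfrac14\big).
\end{equation}

\emph{The point $y$ is regular for $D_2$.} If not, then $\tau=\inf\{t>0:B(t)\notin D_2\}$ is positive $P^y$-a.s., by Blumenthal's law. Since $h(y)=0$, this gives $E^yh(B(t\wedge\tau))\leq t$. But by \eqref{hopf} the same expectation is at least $c'\sqrt t$ for small $t$, with $c'>0$. This is impossible.

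Hence the right side of \eqref{grad} tends to $0$ as $z\to y$. So $h(z)=o(1-|z|)$ along the radius, contrary to \eqref{hopf}.
\end{proof}

Let $O\subset\R^n$ be an open set containing $Y(0)$, and observe $Y$ until it leaves $O$ or until $T$, whichever comes first. Let $R$ be the set of points of $O$ each of whose neighbourhoods is visited with positive probability. Let $S_i$ be the set of points of $O$ in each of whose neighbourhoods population $i$ is harvested with positive probability. These sets are closed in $O$, the observed path stays in $R$, and $S_i\subset R\cap H_i$.

Outside $\bigcup_iS_i$, the process $Y$ is an uncontrolled nondegenerate diffusion. So a connected open subset of $O\setminus\bigcup_iS_i$ which meets $R$ is contained in $R$. In particular,
\[
R^\circ=R\setminus\bigcup_iS_i
\]
is open. The expected occupation measure of $Y$ charges every subset of $R^\circ$ of positive Lebesgue measure. By Lemma \ref{first}a) and Fatou's lemma, $f=0$ a.e. in $R^\circ$. Thus
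\begin{equation}\label{pde}
\Phi\hbox{ is smooth},\qquad(L-\rho)\Phi=0,\qquad(L-\rho)u_i=-G_i\qquad\hbox{in $R^\circ$}.
\end{equation}

\begin{theorem}\label{sep}
Consider an optimal strategy, observed in a convex open set $O\subset\R^n$ as above. Let $I_0$ and $I_1$ be disjoint nonempty sets of indices. Suppose that $S_k=\emptyset$ for $k\notin I_0\cup I_1$, and that $\omega_{ij}$ has no zero in $O$ for $i\in I_0$, $j\in I_1$. Define the visited nonintervention region by
\[
D=\{y\in R:u_i(y)>0\hbox{ for all }i\in I_0\cup I_1\}.
\]
Then there is a continuous function $\tilde q:O\to\R$ which is integer valued on $O\setminus D$, equal to $0$ on $S_i$ for $i\in I_0$, and equal to $1$ on $S_j$ for $j\in I_1$. In particular, no connected subset of $O\setminus D$ contains harvesting states of both groups.
\end{theorem}

\begin{proof}
Let $w=\min_{i\in I_0\cup I_1}u_i$. Then $D=R^\circ\cap\{w>0\}$ is open, and $w=0$ on $\partial D\cap O$. Consider points $y\in D$ close to a given point of $\partial D\cap O$, and put $d={\rm dist}(y,\partial D)$. The functions $u_i$, $\nabla u_i$ and $G_i$ are locally bounded on $\R^n$. So by \eqref{pde} we have $|\Delta_au_i|\leq C$, and hence $\Delta_aw\leq C$, in $D\cap\cB(y,3d)$, with $C$ independent of $y$.

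With positive probability $Y$ enters $\cB(y,d/2)$. It is then uncontrolled until it leaves $D\cap\cB(y,3d)$. By Girsanov's theorem and Harnack's inequality, the law of the exit point is equivalent to harmonic measure with pole $y$. Because $Y$ has no jumps, the exit point is the value of $Y$ at a stopping time. So Lemma \ref{second}a) gives \eqref{flat}. By Lemma \ref{quad}, one of the $u_i$ is at most $Cd^2$ somewhere in $\bar\cB(y,d/2)$. Harnack's inequality and the interior gradient estimate now give
\begin{equation}\label{layer}
u_i(y)\leq Cd^2\quad\hbox{and}\quad|\nabla u_i(y)|\leq Cd\qquad\hbox{for some $i\in I_0\cup I_1$}.
\end{equation}

On $D$ define
\[
m_0=\min_{i\in I_0}|\nabla u_i|,\qquad m_1=\min_{j\in I_1}|\nabla u_j|,\qquad q=\frac{m_0}{m_0+m_1}.
\]
By \eqref{curl}, $m_0+m_1\geq\min_{i\in I_0,j\in I_1}|\omega_{ij}|$. So $q\leq Cd$ if the index in \eqref{layer} belongs to $I_0$, and $1-q\leq Cd$ if it belongs to $I_1$. Consider the map from $O$ to $\R/\mathbb Z$ which equals $q$ modulo $1$ on $D$, and $0$ elsewhere. We have just shown that it is continuous. Since $O$ is simply connected, it has a continuous lift $\tilde q:O\to\R$.

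Let $H^0=\bigcup_{i\in I_0}H_i$ and $H^1=\bigcup_{j\in I_1}H_j$. Within $O$, extend $q$ by $0$ on $H^0\setminus H^1$ and by $1$ on $H^1\setminus H^0$. The extension is continuous. Indeed, near a point of $H^0\setminus H^1$ the functions $u_j$, $j\in I_1$, are bounded away from $0$, so the index in \eqref{layer} belongs to $I_0$. The other case is symmetric.

By Lemma \ref{second}b), the observed path stays in the set where $q$ is now defined. Along the path, $\tilde q-q$ is continuous and integer valued, hence constant. We choose the lift so that it is $0$ at the initial state. Then $\tilde q(Y)=0$ whenever $Y\in H^0$, and $\tilde q(Y)=1$ whenever $Y\in H^1$. The values on the sets $S_i$ follow by continuity.
\end{proof}

It remains to show that crowding is incompatible with this separation.

\begin{proof}[Proof of Theorem \ref{main}]
{\bf a)} After relabelling we may assume that $\omega_{12}>0$ in $Q$. Suppose that an optimal strategy satisfies \eqref{spare}, with $\delta<1$. In this proof the constants $c,C,C_1,C_2,N_1$ are positive and structural. In particular, they do not depend on $N$ or $\delta$.

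\smallskip
\emph{Step 1. Reduction to two harvested populations.}
By \eqref{spare}, no population can die out while all are below $N$. By \eqref{gbm}, with positive probability $X$ stays in $Q$ up to time $1$ and $X(1)\in(0,\delta)^n$. Conditionally on the past, the continuation is a.s. optimal and satisfies \eqref{spare}. So we may assume that $X(0)\in(0,\delta)^n$. Take
\[
O=\{y:\ x_1<N,\ x_2<N,\ x_k<\delta\hbox{ for }k\geq3\}.
\]
Then $S_k=\emptyset$ for $k\geq3$, $S_i\subset\{x_i\geq\delta\}$, and $(0,\delta)^n\subset R$. Theorem \ref{sep} applies with $I_0=\{1\}$ and $I_1=\{2\}$. While $Y$ is in $O$, equation \eqref{adj} reads
\begin{equation}\label{adj2}
d\big(e^{-\rho t}u_2(Y)\big)=e^{-\rho t}\big(-G_2\,dt+\omega_{12}\,d\xi_1\big)+dM_2 .
\end{equation}
Since $\partial_2\beta\leq0$ and $\nabla\Phi\geq0$ componentwise, (A3) and (A1) give
\begin{equation}\label{G2}
G_2\leq x_2(K+r_2/K)\leq C .
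\end{equation}

We will use the following barrier. Given $\bar y\in\R^n$ and a set $I$ of indices, put
\[
s_k=(y_k-\bar y_k)^+,\qquad\Sigma=1+\sum_{k\in I}x_k,\qquad\Psi_I=\Sigma^2\sum_{k\in I}s_k^6 .
\]
It is nondecreasing in each variable. By (A1), $L\Sigma^2\leq\Sigma^2(C-c\Sigma)$ and $\beta_k\leq K$. For $s_k\leq1$ this gives $L(\Sigma^2s_k^6)\leq(\Sigma s_k^2)^2(C-c\,\Sigma s_k^2)$. Hence
\begin{equation}\label{bar}
L\Psi_I\leq C\qquad\hbox{where $s_k\leq1$ for all $k\in I$}.
\end{equation}

\smallskip
\emph{Step 2. Population $2$ stays below a ceiling.}
For $l=1,2$ let $O_l=\{y:y+(l,\dots,l)\in O\}$. Fix $\bar y\in R\cap O_1$ and let $I=\{1,\dots,n\}$. By \eqref{adj2}--\eqref{bar}, for a suitable $C_1$ the process
\[
e^{-\rho t}(u_2-C_0\Psi_I-C_1)(Y)
\]
is a bounded submartingale as long as all $s_k<1$. By \eqref{bounds} it is negative when some $s_k$ reaches $1$, and it tends to $0$ if this never happens. Start it when $Y$ enters a small ball around $\bar y$, and shrink the ball. We obtain $u_2\leq C_1$ on $R\cap O_1$.

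Next let $\bar y\in R\cap O_2$ with $\bar x_2>N_1$, and put
\[
b=C_1\Big((y_2-\bar y_2)^2+\sum_{k\neq2}s_k^3\Big).
\]
In the region where $|y_2-\bar y_2|\leq1$ and all $s_k\leq1$, we have $Lb\leq C(1+|r_2|)$. If $N_1$ is large, then \eqref{G2} and (A1) give
\[
-G_2\geq x_2|r_2|/(2K)>\max(Lb,0)
\]
in that region. Suppose that $u_2(\bar y)>0$. While $u_2(Y)>0$, only $\xi_1$ acts, and it increases $u_2-b$. So $e^{-\rho t}(u_2-b)(Y)$ is a bounded submartingale until $Y$ reaches $H_2$ or leaves the region. At that time it is nonpositive, because $u_2\leq C_1$. As before we get $u_2(\bar y)\leq0$, a contradiction.

Thus $u_2=0$ on $R\cap O_2\cap\{x_2>N_1\}$. If $Y$ entered the open set $O_2\cap\{x_2>N_1\}$, then $u_2(Y)$ would vanish on a time interval. This is impossible, since the finite variation part of \eqref{adj2} is strictly increasing there. Hence
\begin{equation}\label{ceil}
R_2:=R\cap O_2\subset\{x_2\leq N_1\}.
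\end{equation}

\smallskip
\emph{Step 3. Only population $2$ is harvested at the top of $R_2$.}
We require $N^*>e^2N_1$. Write $y'=(y_k)_{k\neq2}$, and let $O'$ and $R'$ be the images of $O_2$ and $R_2$ under $y\mapsto y'$. For $y'\in R'$, the point of $R_2$ over $y'$ with the largest $y_2$ is called a \emph{top point}. It is not in the open set $R^\circ$, so it belongs to $S_1\cup S_2$.

The vertical segments in $O_2$ going up from the top points, together with $O_2\cap\{x_2>N_1\}$, form a connected subset of $O\setminus D$. So $\tilde q$ is constant on this set. There are top points with $x_1<\delta$, and these must belong to $S_2$. So the constant is $1$. Therefore every top point belongs to $S_2\setminus S_1$ and satisfies $\delta\leq x_2\leq N_1$. In particular, $R'$ is closed in $O'$.

\smallskip
\emph{Step 4. A maximum principle.}
Let
\[
\Pi(x)=\int_0^{x_2}\pi_2(x_1,s,x_3,\dots,x_n)\,ds .
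\]
For $\lambda\in\{0,1\}$ and a $C^2$ function $\chi$ of $y'$, put
\[
\Theta=\lambda(\Phi-\Pi)-\chi,\qquad\Xi=\lambda(\rho\Phi-L\Pi)-L\chi .
\]
Since $\partial_2\Theta=\lambda u_2\geq0$, Step 3 shows that $\Theta$ attains a maximum on $R_2\cap\{y'\in\cK\}$, for every compact $\cK\subset O'$ which meets $R'$. We claim:
\begin{quote}
If all maximizers lie over the interior of $\cK$, then $\Xi\leq0$ at one of them.
\end{quote}

Suppose that $\Xi>0$ at all of them. Then none is in $R^\circ$, because $L\Theta=\Xi$ there by \eqref{pde}. All points of $R_2$ vertically above a maximizer are maximizers. So the vertical segment going up from a maximizer avoids $D$, and $\tilde q=1$ on it. Hence all maximizers belong to $S_2\setminus S_1$, and they form a compact set.

Choose a bounded open neighbourhood of this set whose closure lies in $O_2$, lies over $\cK$, avoids $S_1$, and is contained in $\{\Xi>0\}$. In this neighbourhood only $\xi_2$ acts. By \eqref{mart} and $\partial_2\Pi=p_2$, the process $\Theta(Y)-\int\Xi(Y)\,dt$ is a local martingale there. It follows that $Y$ leaves the neighbourhood in finite time, and that $\Theta(Y)$ is a submartingale until then. But on the part of the boundary which lies in $R$, the function $\Theta$ is bounded away from its maximum. Starting close enough to a maximizer we get a contradiction. This proves the claim.

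\smallskip
\emph{Step 5. Conclusion.}
First we show that $R'=O'$. Otherwise there is a point $z\in O'\setminus R'$, at Euclidean distance $l>0$ from $R'$, such that $\cK=\{|y'-z|\leq2l\}\subset O'$. Take $\lambda=0$ and $\chi=-\exp(-\alpha|y'-z|^2)$. The maximizers satisfy $|y'-z|=l$. Since $\beta$ is bounded in $O$, we have $\Xi>0$ there for large $\alpha$. This contradicts Step 4.

Now define $\bar y'$ by $\bar x_1=e^{-4}N$ and $\bar x_k=e^{-4}\delta$ for $k\geq3$. Let $I=\{k:k\neq2\}$, $\lambda=1$,
\[
\cK=\prod_{k\in I}[\bar y_k-\Lambda,\bar y_k+1],\qquad
\chi=C_2\Psi_I+C_2\log(1+x_1)+\frac1N\sum_{k\in I}(\bar y_k+1-y_k).
\]
On $R_2$, by \eqref{ceil}, (A1) and (A2), both $\Phi$ and $L\Pi$ are at most $C(1+x_1)$. Also $L\log(1+x_1)\leq C-x_1/K$. Using \eqref{bar}, we can therefore choose $C_2$ such that, on the part of $R_2$ over $\cK$,
\[
L\Pi+L\chi\leq C,\qquad\hbox{and}\qquad\chi\geq\Phi\ \hbox{ where some $y_k=\bar y_k+1$, $k\in I$}.
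\]
For large $\Lambda$ we also have $\chi\geq\Phi$ over the rest of $\partial\cK$. So either $\max\Theta\leq0$, or Step 4 provides a maximizer at which $\rho\Phi\leq C$. Since $\Theta\leq\Phi$, in both cases $\max\Theta\leq C$. Evaluating $\Theta$ at the top point over $\bar y'$, we get
\[
\bar x_1/K-KN_1\leq C+C_2\log(1+\bar x_1).
\]
As $\bar x_1=e^{-4}N$, this is false when $N$ exceeds a structural constant $N^*$. Hence a) is proved.

\bigskip\noindent
{\bf b)} We show that any optimal strategy would satisfy \eqref{spare}. Let $\tau$ be the hitting time of a compact subset of $Q\cap H_i\cap\{G_i>0\}$, and suppose that $P(\tau<T)>0$. By (i) and Lemma \ref{second}b), $u_j(Y(\tau))>0$ for each $j$ such that $\omega_{ij}\not\equiv0$ in $Q$. So for a positive time after $\tau$ none of these populations is harvested, and $G_i(Y)>0$. By \eqref{adj}, $e^{-\rho t}u_i(Y)$ is then a nonnegative local supermartingale which starts from $0$ and has strictly negative drift. This is impossible.

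Hence, in $Q$, population $i$ is harvested only on $H_i\cap\{G_i\leq0\}$. On $H_i$ we have $\partial_i\Phi=p_i$, so \eqref{bounds} gives
\[
\frac{G_i}{x_i}\geq g_i+x_i\pi_i\frac{\partial r_i}{\partial x_i}-C_0(1+|x|)^2\sum_{k\neq i}\Big|\frac{\partial r_k}{\partial x_i}\Big|.
\]
By (ii) and compactness, the right side is positive on $\bar Q\cap\{x_i<\delta\}$ for some $\delta>0$. So \eqref{spare} holds, contrary to a).
\end{proof}

\section{Examples}

We now compare two problems which differ by an arbitrarily small change of prices. Both belong to the family
\begin{equation}\label{fam}
r_i(x)=\mu_i-\sum_j\lambda_{ij}x_j,\qquad
\pi_i(x)=1+\frac{\eps}{1+x_i}+\frac{\eta_i}{1+x_1+\dots+x_n}.
\end{equation}
Here $\sigma$, $\rho$, $\mu_i>\rho$ and $\lambda_{ii}>0$ are fixed. The other parameters satisfy $0<\eps\leq1$, $0\leq\eta_i\leq1$, and $0\leq\lambda_{ij}\leq1$ for $i\neq j$.

\begin{example}\label{ex1}
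\rm
Suppose that $\eta_i=0$ for all $i$, and that $\lambda_{ij}=0$ for $i\neq j$. The problem splits into $n$ one-dimensional problems of the kind solved in \cite{A}. We recall the solution, dropping the index.

Let $\Pi(x)=x+\eps\log(1+x)$ and $G=(L-\rho)\Pi$. For small $\eps$ the function $G$ is strictly concave, with $G'(0)>0$ and $G'(\infty)=-\infty$. Let $\psi$ be the increasing solution of $(L-\rho)\psi=0$ with $\psi(0)=0$, and let $s$ be the scale density. A direct computation shows that $(\pi/\psi')'(x)$ has the sign of
\[
\int_0^xG'(z)\frac{\psi'(z)}{s(z)}\,dz .
\]
Since $\psi'/s$ is increasing, $\pi/\psi'$ has a unique maximizer $x^*>0$, and $G'(x^*)<0$. Define $\varphi$ by $\varphi=\pi(x^*)\psi/\psi'(x^*)$ on $[0,x^*]$ and $\varphi'=\pi$ beyond $x^*$. Then $\varphi$ is $C^2$ on $(0,\infty)$ and $\varphi'\geq\pi$. Beyond $x^*$ we have $(L-\rho)\varphi=G-G(x^*)\leq0$. By It\^o's formula, $\varphi$ is the value function, and reflection at $x^*$ is optimal from every $x\in(0,x^*]$.
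\end{example}

\begin{example}
\rm
Now consider general parameters in \eqref{fam}, and put $\Sigma=1+x_1+\dots+x_n$. Conditions (A1) and (A2) are clear. Moreover,
\[
|L\Sigma^{-1}|\leq C,\qquad|L(x_i/\Sigma)|\leq Cx_i,\qquad L\big(x_i/(1+x_i)\big)\leq\mu_ix_i .
\]
So $Lp_i\leq x_i(C+r_i)$, and (A3) follows because $r_i\leq\mu_i$. One value of $K$ serves for the whole family, and hence so do $N^*$ and $C_0$. The asymmetry is
\[
\omega_{ij}=(\eta_i-\eta_j)\,x_ix_j/\Sigma^2 .
\]
Thus (i) holds, and $\omega_{ij}$ has no zero in $U$ if $\eta_i\neq\eta_j$. Finally, on $\{x_i=0\}$,
\[
g_i\geq\Big(\mu_i-\rho-\sum_{j\neq i}\lambda_{ij}x_j\Big)\pi_i-C\eta_i,\qquad
\sum_{k\neq i}\Big|\frac{\partial r_k}{\partial x_i}\Big|=\sum_{k\neq i}\lambda_{ki}.
\]
Suppose that $C\eta_i\leq(\mu_i-\rho)/2$ for all $i$. Then (ii) holds for every $N$ if the off-diagonal $\lambda_{ij}$ vanish. For a given $N$, it holds if they are small enough.
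\end{example}

Combining these computations with Theorem \ref{main}b), we obtain the following result.

\begin{theorem}\label{LV}
Consider the model \eqref{fam}, with $n\geq2$, $\sigma$ invertible and $\mu_i>\rho$. There are constants $\eps_0,\eta_0>0$ such that the following hold.

\smallskip\noindent
{\bf a)} Assume that $\lambda_{ij}=0$ for $i\neq j$, that $\eps\leq\eps_0$, and that all $\eta_i=0$. Then there are thresholds $x_i^*>0$ such that reflection at these thresholds is optimal from every initial state in $\prod_i(0,x_i^*]$.

\smallskip\noindent
{\bf b)} Assume that $\lambda_{ij}=0$ for $i\neq j$, and that $\eta_1,\dots,\eta_n\in[0,\eta_0]$ are not all equal. Then there is no optimal strategy for any initial state in $(0,\infty)^n$.

\smallskip\noindent
{\bf c)} For each $N>0$ there is $\lambda_0>0$ with the following property. If $\lambda_{ij}\leq\lambda_0$ for $i\neq j$, and $\eta_1,\dots,\eta_n\in[0,\eta_0]$ are not all equal, then there is no optimal strategy for any initial state in $(0,N)^n$.
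\end{theorem}

\section{Discussion of Other Formulations}

One can make chattering admissible by changing the reward of a jump (cf. \cite{DH}). A jump from $x$ to $z$ is then paid the supremum of the line integral of $\pi$ over nondecreasing paths from $z$ to $x$. By (A2), this is at least $\pi(x)\cdot(x-z)$. By \eqref{loss}, applied to Riemann sums, it is at most $\Phi(x)-\Phi(z)$. The proof of Lemma \ref{reg} therefore shows that the value is still $\Phi$. Continuous strategies earn the same in both formulations.

Suppose that the hypotheses of Theorem \ref{main}b) hold, and consider any optimal control of this extended problem. Let $t$ be a time with $P(X(t)\in Q)>0$. Then the control jumps after $t$ with positive probability, for otherwise its continuation would be an optimal strategy in our sense. So an initial chattering followed by continuous reflection cannot be optimal, if the reflected process visits $Q$. In the setting of Theorem \ref{LV}b), this applies to every policy which leaves all populations alive after the initial harvest. The reflecting solution of Example \ref{ex1} is thus unstable under small changes of the prices.

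We have allowed a population to be harvested to extinction, so that non-existence is not caused by an open state constraint. One may instead require $X(t)\in U$ for all $t$, as in the definition of admissibility in \cite{ALO}. Lemma \ref{reg} then holds with the same proof, without the faces. Step 1 in the proof of Theorem \ref{main} works from any initial state, since the process no longer has to be kept in $Q$ to exclude extinction. In that formulation, both parts of Theorem \ref{main} therefore hold for all $x\in U$.

Three questions are not settled here. We do not treat the case where every $\omega_{ij}$ has a zero in $Q$. We do not know whether the conclusion of Theorem \ref{main}a) can be strengthened from harvesting at arbitrarily low densities to actual extinction. Finally, we do not claim the converse, that symmetric cross-price effects ensure the existence of an optimal strategy from some initial state.

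\end{document}
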